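\documentclass[12pt]{amsart}
\usepackage[round,authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\bs}{\mathbf S}
\newcommand{\bi}{\mathbf I}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bU}{\mathbf U}
\newcommand{\ba}{\mathbf A}
\newcommand{\bb}{\mathbf B}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bP}{\boldsymbol\Pi}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
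\allowdisplaybreaks

\begin{document}

\title[Exact recovery of class sizes]{On the exact recovery of two Gaussian class sizes from a large-dimensional pooled sample covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bY_n$ be a $p\times n$ matrix with independent centered Gaussian columns, of which $k$ have covariance $\bS_1$ and $n-k$ have covariance $\bS_2$. We ask whether $k$ can be recovered exactly from $\bs_n=\frac1n\bY_n\bY_n^*$ when $\bS_1$ and $\bS_2$ are known. We assume that $p$, $k$ and $n-k$ grow proportionally, and that the eigenvalues of $\bS_1\bS_2^{-1}$ stay away from $0$ and $\infty$ and have a limiting distribution other than the point mass at $1$. For real and complex data we obtain an explicit necessary and sufficient condition. When it holds, the maximum likelihood estimator equals $k$ with probability tending to one. When it fails, no test separates $k$ from $k+1$ with vanishing error. For complex data in the second regime, we also find the limit of the likelihood ratio and the best attainable probability of success.
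\end{abstract}

\maketitle

\section{Introduction and motivation}

Sample covariance matrices built from independent vectors with different covariances arise in wireless communication and in the study of mixed samples. When the dimension is comparable to the sample size, their eigenvalue distribution is described by a system of fixed point equations; see \citet{Wagner}, \citet{BGC} and \citet{Yin}.

\citet{Yin} applied these equations to a sample drawn from two populations with equal means and known covariances. His procedure estimates the size $k$ of the first class by matching the Stieltjes transform of $\bs_n$. It then deletes one observation at a time, and assigns that observation to the first class if the estimate drops. The procedure therefore asks $\bs_n$ to register a change of one unit in an integer of order $n$. This suggests our question: \emph{when does $\bs_n$ determine $k$ exactly?} The limiting spectrum cannot answer it, since it sees only $\lim k/n$.

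The closest results known to us concern a single population. \citet{BS99} proved that a gap in the limiting spectrum divides the sample eigenvalues into groups of exactly the right sizes. \citet{OMH}, \citet{Onatski} and \citet{JO} proved that finitely many weak spikes, added to a white model, give contiguous eigenvalue laws. For a non-white model, \citet{Dobriban} found the best test among linear spectral statistics. In our problem both hypotheses have two large classes, the two covariances need not be proportional or ordered, and every function of $\bs_n$ is allowed as a test.

\begin{definition}\label{def}
We say that $\bs_n=\frac1n\bY_n\bY_n^*$ follows the two-population model (TPM) if
\begin{itemize}
\item[(a)] the columns of the $p\times n$ matrix $\bY_n$ are independent centered Gaussian vectors, either real ($\beta=1$) or circularly symmetric complex ($\beta=2$); $k$ of them have covariance $\bS_1$ and the others have covariance $\bS_2$, where $\bS_1,\bS_2$ are known and positive definite;
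\item[(b)] the eigenvalues $d_1,\dots,d_p$ of $\bS_1\bS_2^{-1}$ lie in $[1/K,K]$ for a constant $K$, and the empirical distribution of the numbers $q_i=1-1/d_i$ converges weakly to some $\nu\ne\delta_0$;
\item[(c)] $p/n\to c\in(0,\infty)$ and $k/n\to\alpha\in(0,1)$.
\end{itemize}
\end{definition}

Let $P_j$ be the law of $\bs_n$ when the first class has size $j$, and put $L_j=dP_j/dP_0$. Let $\hat k$ maximize $L_j(\bs_n)$ over $0\le j\le n$. The overlap $\ov(P,P')=\int\min(dP,dP')$ is the smallest possible sum of the two error probabilities in testing $P$ against $P'$. Define
\begin{equation}\label{Phi}
\psi(w)=-c\int\log(1-qw)\,d\nu(q),\qquad
\Phi(w)=\psi'(w)+\frac{\alpha}{w-1}+\frac{1-\alpha}{w}.
\end{equation}
The answer depends on whether $\Phi'$ is nonnegative somewhere in $(0,1)$, that is, on the condition
\begin{equation}\label{cond}
c\int\frac{q^2\,d\nu(q)}{(1-qw)^2}\ \ge\ \frac{\alpha}{(1-w)^2}+\frac{1-\alpha}{w^2}\qquad\text{for some }w\in(0,1).
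\end{equation}

\begin{thm}\label{th1}
Let $\bs_n$ follow the TPM, with $\beta=1$ or $2$.
\begin{itemize}
\item[(i)] If \eqref{cond} holds, then $P_k(\hat k=k)\to1$.
\item[(ii)] If \eqref{cond} fails, then $\Phi'$ has exactly one zero $\zeta\in\C^+$ with $\Im\Phi(\zeta)<0$. Define real numbers $a,b,\cI$ by
\[
\Phi(\zeta)=b-2ai,\qquad \cI=\log\frac{\alpha(1-\alpha)}{a^2}.
\]
Then $0<\cI<\infty$ and $\liminf_n\ov(P_k,P_{k+1})\ge\frac14e^{-2\cI}$. In particular, no estimator based on $\bs_n$ is correct with probability tending to one under both $P_k$ and $P_{k+1}$.
\end{itemize}
\end{thm}

For complex data we can describe case (ii) completely. Put
\[
\bH_n=\frac1n\bY_n^*(\bS_2^{-1}-\bS_1^{-1})\bY_n,\qquad f_1(x)=\arsinh\frac{x-b}{2a}.
\]
The nonzero eigenvalues of $\bH_n$ are those of $\bs_n(\bS_2^{-1}-\bS_1^{-1})$, so $\tr f(\bH_n)$ is a function of $\bs_n$ for every $f$.

\begin{thm}\label{th2}
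Let $\bs_n$ follow the TPM with $\beta=2$, and suppose that \eqref{cond} fails. Put $\Lambda_n=\tr f_1(\bH_n)-\E_k\tr f_1(\bH_n)$. Under $P_k$ we have $\Lambda_n\xrightarrow{d}N(0,\cI)$ and, for each fixed integer $h$,
\begin{equation}\label{lan}
\log\frac{L_{k+h}}{L_k}=h\Lambda_n-\frac{h^2\cI}{2}+o_P(1).
\end{equation}
Consequently $P_k$ and $P_{k+h}$ are mutually contiguous, $\hat k-k$ converges in distribution to the integer nearest to an $N(0,1/\cI)$ variable, and
\[
P_k(\hat k=k)\to\pi_*:=\mathrm P\big(|N(0,1)|\le\sqrt{\cI}/2\big).
\]
This value is optimal: for any estimators $\tilde k=\tilde k(\bs_n)$ and any fixed $m$,
\[
\limsup_{n\to\infty}\ \min_{0\le h\le m}P_{k+h}(\tilde k=k+h)\le\pi_*+\frac1{m+1}.
\]
\end{thm}

The method also gives a bound that needs neither (b) nor (c).

\begin{thm}\label{th3}
Under (a) alone, for all $p$ and $1\le k\le n-1$,
\[
\ov(P_k,P_{k\pm1})\ge\frac14\Big(1-\sum_{i=1}^p\frac{(d_i-1)^2}{kd_i^2+n-k}\Big)_+^2
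\ge\frac14\Big(1-\frac{p}{\min(k,n-k)}\Big)_+^2 .
\]
\end{thm}

\begin{remark}
The likelihood $L_k$ is a spherical integral whose rank is of order $n$. The asymptotics of \citet{GZ} determine the logarithm of such an integral up to $o(n^2)$, whereas \eqref{lan} concerns terms of order one. We never evaluate the integral. Instead we compare $L_{k-1}L_{k+1}/L_k^2$ with a conditional variance given $\bs_n$, and bound that variance by an explicit regression. The comparison is an identity for complex data and an inequality for real data. The inequality is enough for the sharp threshold, but we do not prove a real analogue of Theorem \ref{th2}.
\end{remark}

Section 2 gives consequences and examples. The theorems are proved in Section 3, and the known results that we use are stated in Section 4.

\section{Applications of the results}

\subsection{Sample classification}
If $\bY_n$ itself is observed, the problem is easy. By Bernstein's inequality, the diagonal entries of $\bH_n$ are uniformly within $o_P(1)$ of $\psi'(1)$ for the first class and of $\psi'(0)<\psi'(1)$ for the second. All labels can thus be recovered, and Theorem \ref{th1} measures what is lost by pooling.

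For $q<1$ and $0<w<1$ we have $-1/w<q/(1-qw)<1/(1-w)$. Hence \eqref{cond} fails whenever $c\le\min(\alpha,1-\alpha)$, however different the populations are. This includes $c=\alpha=1/2$, the proportions of the example reported by \citet{Yin}. For Gaussian data with these proportions, neither his estimator of $k$ nor any other function of $\bs_n$ achieves exact recovery.

\subsection{Two examples}
Let $\bS_1=d\,\bS_2$ with $d\neq1$. By H\"older's inequality, \eqref{cond} becomes
\[
c(d-1)^2\ge\big(\alpha^{1/3}d^{2/3}+(1-\alpha)^{1/3}\big)^3 .
\]
Here $\bH_n$ is a multiple of an ordinary sample covariance matrix with two population eigenvalues, and the strict inequality is the familiar condition for the exact separation of \citet{BS99}. In this case Theorem \ref{th1}(ii) says that no other method works below the separation threshold.

Next let $p$ be even, $d>1$, $\alpha=1/2$, and
\[
\bS_1=\diag(d\,\bi_{p/2},\bi_{p/2}),\qquad \bS_2=\diag(\bi_{p/2},d\,\bi_{p/2}).
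\]
With $\rho=(d+1)/(d-1)$ and $z=2w-1$ we get $\Phi=2cz/(\rho^2-z^2)-2z/(1-z^2)$. Exact recovery is possible if and only if $c\ge\rho^2$. For $c<\rho^2$, taking $z=i\tau$ gives
\[
\cI=-2\log\max_{\tau>0}\Big(\frac{2\tau}{1+\tau^2}-\frac{2c\tau}{\rho^2+\tau^2}\Big).
\]
For $n=2k+1$, exchanging the two blocks shows that the eigenvalues of $\bs_n$ have the same law under $P_k$ and $P_{k+1}$. So when $c\ge\rho^2$, the matrix $\bs_n$ determines $k$ although its eigenvalues do not.

\section{Proof of the main theorems}

The letter $C$ stands for constants independent of $n$. Haar matrices and subspaces are real if $\beta=1$ and complex if $\beta=2$.

\subsection{The likelihood}
Replacing $\bY_n$ by $\bb\bY_n$, with $\bb$ fixed and invertible, loses no information and leaves $\bH_n$ unchanged. We may therefore assume that $\bS_2=\bi_p$ and $\bS_1=\diag(d_i)$, and that the first class consists of the first $k$ columns. Put $\bQ=\diag(q_i)$ and
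\[
\psi_n(w)=-\frac1n\sum_{i=1}^p\log(1-q_iw),\qquad
\bM=\frac{\beta n}{2}\bH_n,\qquad T=\sum_{j\le k}(\bH_n)_{jj}.
\]
Let $\E_\theta$ refer to the model in which column $j$ has covariance $(\bi_p-\theta_j\bQ)^{-1}$. Its density with respect to the model $\theta=0$ is
\begin{equation}\label{tilt}
\exp\Big\{\sum_{j=1}^n\Big(\theta_j\bM_{jj}-\frac{\beta n}2\psi_n(\theta_j)\Big)\Big\}.
\end{equation}
Thus $\E_k$ corresponds to the vector $\theta$ with $k$ ones followed by zeros.

For a fixed Hermitian $\bM$ and the projection $\bP_k$ onto a uniformly random $k$-dimensional subspace, define
\[
Z_k(s)=\E\,e^{s\tr\bP_k\bM},\qquad R_k(s)=\frac{Z_{k-1}(s)Z_{k+1}(s)}{Z_k(s)^2},\qquad
v_k(s)=\frac{2s^2(\log Z_k)''(s)}{\beta k(n-k)}.
\]
We omit the argument when $s=1$. Note that $v_k(s)\ge0$.

When $\theta=0$, multiplying $\bY_n$ on the right by an independent Haar matrix preserves its law and does not change $\bs_n$. Hence $\E_0(e^{s\beta nT/2}\mid\bs_n)=Z_k(s)$. By \eqref{tilt},
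\begin{equation}\label{lik}
L_k=e^{-\beta nk\psi_n(1)/2}Z_k,\qquad
\E_k\big(e^{s\beta nT/2}\mid\bs_n\big)=\frac{Z_k(1+s)}{Z_k(1)}.
\end{equation}
It follows that
\begin{equation}\label{dict}
R_k=\frac{L_{k-1}L_{k+1}}{L_k^2},\qquad v_k=\frac{\beta n^2}{2k(n-k)}\Var_k(T\mid\bs_n).
\end{equation}

\subsection{Comparison of neighbouring ranks}
For $\beta=2$, the next lemma is a form of the Toda equation, whose connection with such integrals is well known; see \citet{ZJ} and \citet{AvM}. We give a geometric proof that also covers $\beta=1$.

\begin{lemma}\label{key}
Let $1\le k\le n-1$ and $s>0$. If $\beta=2$, then $R_k(s)=1-v_k(s)$. If $\beta=1$, then
\[
e^{-1/2}\big(1-v_k(s)\big)\le R_k(s)\le1 .
\]
\end{lemma}

\begin{proof}
By scaling we take $s=1$. Replacing $(k,\bM)$ by $(n-k,-\bM)$ changes neither $R_k$ nor $v_k$, so we assume $2k\le n$. Put $N=\beta k(n-k)/2$. For $x\in[0,1]^k$ and Haar distributed $\bU$, let
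\[
F(x)=\E\exp\tr\big[\bU^*\bM\bU\diag(1+\sqrt{x_1},1-\sqrt{x_1},\dots,1+\sqrt{x_k},1-\sqrt{x_k},0,\dots,0)\big].
\]
This function is entire, even and convex in each $\sqrt{x_i}$. Hence it is smooth and nondecreasing in each $x_i$.

Take independent copies $\bP,\bP'$ of $\bP_k$, and let $x_1>\dots>x_k$ be the squared cosines of their principal angles (Lemma \ref{angles}). On the $i$th invariant plane, $(1+t)\bP+(1-t)\bP'$ has trace $2$ and determinant $(1-t^2)(1-x_i)$. Its eigenvalues there are $1\pm\sqrt{x_i+t^2(1-x_i)}$. By invariance under joint conjugation,
\[
Z_k(1+t)Z_k(1-t)=\E F\big(x+t^2(1-x)\big).
\]
Comparing the coefficients of $t^2$ gives
\begin{equation}\label{sum}
Nv_kZ_k^2=\E\sum_{i=1}^k(1-x_i)\,\partial_iF(x).
\end{equation}
Now take independent projections of ranks $k-1$ and $k+1$, and let $J$ be the law of their $k-1$ squared cosines $\tilde x_i$. Their sum has eigenvalues $1\pm\sqrt{\tilde x_i}$, two eigenvalues $1$, and $n-2k$ zeros. Therefore
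\begin{equation}\label{edge}
Z_{k-1}Z_{k+1}=\int F(\tilde x,0)\,J(d\tilde x).
\end{equation}

In the law of $x$, substitute $x_k=\xi$ and $x_i=\xi+(1-\xi)\tilde x_i$ for $i<k$. Put $\gamma_i=(1-\tilde x_i)/\tilde x_i$. By \eqref{jacobi}, the law of $(\xi,\tilde x)$ is proportional to
\begin{equation}\label{polar}
\chi(\xi)(1-\xi)^{N-1}\,d\xi\,J(d\tilde x),\qquad
\chi(\xi)=\Big(\xi\prod_{i<k}(1+\xi\gamma_i)\Big)^{\beta/2-1}.
\end{equation}
For fixed $\tilde x$ write $F(x)=F(\tilde x,0)+\phi(\xi)$. Then $\phi\ge0$, $\phi(\xi)=O(\xi)$, and the sum in \eqref{sum} equals $(1-\xi)\phi'(\xi)$. Hence
\begin{equation}\label{split}
NZ_k^2(1-v_k)=N\,\E F(\tilde x,0)+\E\big[N\phi(\xi)-(1-\xi)\phi'(\xi)\big].
\end{equation}
Given $\tilde x$, the last expectation is a positive multiple of
\[
-\int_0^1\chi(\xi)\,\frac{d}{d\xi}\big[(1-\xi)^N\phi(\xi)\big]\,d\xi=\int_0^1\chi'(\xi)(1-\xi)^N\phi(\xi)\,d\xi .
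\]
If $\beta=2$, then $\chi=1$. This term vanishes and $\tilde x$ has law $J$, so \eqref{edge} and \eqref{split} give $R_k=1-v_k$.

Let $\beta=1$. Then $\chi'\le0$, so $Z_k^2(1-v_k)\le\E F(\tilde x,0)$. Let $\E'$ refer to the product law $\mathrm{Beta}(1/2,N)\otimes J$. With respect to it, the law \eqref{polar} has density $\kappa\prod_i(1+\xi\gamma_i)^{-1/2}\le\kappa$, where $\kappa$ is the normalizing constant. By Lemma \ref{angles}, under $J$ the $\gamma_i$ are the eigenvalues of $\ba^{-1}\bb$ for independent real Wishart matrices of size $k-1$ with $k+1$ and $n-k-1$ degrees of freedom. Since $\E\ba^{-1}=\bi$, Jensen's inequality gives
\[
\log\kappa\le\frac12\,\E'\xi\ \E'\sum_{i<k}\gamma_i=\frac{(k-1)(n-k-1)}{2(k(n-k)+1)}\le\frac12 .
\]
Together with \eqref{edge}, this proves the lower bound.

Finally, given $x_k=\xi$, the law of $(x_1,\dots,x_{k-1})$ is $J$ reweighted by the nondecreasing function $\prod_{i<k}(1-\xi/x_i)_+$. Lemma \ref{fkg} yields
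\[
Z_k^2\ge\E F(x_1,\dots,x_{k-1},0)\ge\int F(\tilde x,0)\,J(d\tilde x)=Z_{k-1}Z_{k+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{mono}
If $\beta=2$, then $v_k(s)$ is nondecreasing in $s>0$.
\end{lemma}

\begin{proof}
By continuity we may assume that $\bM$ has distinct eigenvalues $\mu_1>\dots>\mu_n$. For $1\le k\le n-1$ put
\[
r_k=\log R_k(s),\qquad g_k=sr_k',\qquad A_k=k(n-k)R_k(s)/s^2,
\]
and put $A_k=g_k=0$ for $k=0,n$. Lemma \ref{key} says that $(\log Z_k)''=k(n-k)/s^2-A_k$, and this is trivially true for $k=0,n$. Therefore
\[
s^2r_k''=-2+s^2(2A_k-A_{k-1}-A_{k+1}).
\]
Since $(s^2r_k'')'=sg_k''$ and $(s^2A_k)'=sA_kg_k$, we obtain
\[
g_k''=2A_kg_k-A_{k-1}g_{k-1}-A_{k+1}g_{k+1}.
\]
The positive part of a smooth function satisfies $(g^+)''\ge1_{\{g>0\}}g''$ in the sense of distributions. Hence
\[
\Big(\sum_{k=1}^{n-1}g_k^+\Big)''\ge\sum_{k=1}^{n-1}\big(2A_kg_k^+-A_{k-1}g_{k-1}^+-A_{k+1}g_{k+1}^+\big)\ge0 .
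\]
So $\sum_kg_k^+$ is nonnegative and convex, and it tends to $0$ as $s\to0$. As $s\to\infty$ we have $(\log Z_k)'\to\mu_1+\dots+\mu_k$, so $r_k'\to\mu_{k+1}-\mu_k<0$. The sum thus vanishes for large $s$, and by convexity for all $s$. Hence $R_k(s)=1-v_k(s)$ is nonincreasing.
\end{proof}

\subsection{A conformal change of variable}
Under (b) and (c), the functions $\psi_n$ and $\psi$ are holomorphic in
\[
\mathcal O=(\C\setminus\R)\cup(-1/K,1+1/K),
\]
and $\psi_n\to\psi$ locally uniformly there. Also $\Im\psi'\ge0$ on $\C^+$ and $\psi''>0$ on $[0,1]$. Let $\Phi_t$ be the function $\Phi$ with $c$ replaced by $tc$.

\begin{lemma}\label{conf}
Suppose that \eqref{cond} fails. There are $a>0$, $b\in\R$, a simply connected domain $\Omega$ with $[0,1]\subset\Omega\subset\mathcal O$, a compact interval $\mathcal J\subset(-\infty,0)$, and a conformal map $u$ of $\Omega$ onto $(\C\cup\{\infty\})\setminus\mathcal J$, such that
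\begin{equation}\label{jouk}
u(0)=0,\qquad u(1)=\infty,\qquad \Phi=b+a\Big(\frac1u-u\Big)\ \text{ on }\Omega .
\end{equation}
The point $\zeta=u^{-1}(i)$ is the only zero of $\Phi'$ in $\C^+$ with $\Im\Phi<0$, and $\Phi(\zeta)=b-2ai$. Moreover,
\begin{equation}\label{abound}
2a\le w(1-w)\,|\Phi'(w)|\qquad(0<w<1).
\end{equation}
\end{lemma}

\begin{proof}
Put $D=\{w\in\C^+:\Im\Phi(w)<0\}$. Let $t\in[0,1]$ and let $z$ range over a compact subset of the lower half-plane $\C^-$. A solution $w\in\C^+$ of $\Phi_t(w)=z$ stays away from the poles $0$ and $1$, and satisfies $\Im\Phi_0(w)\le\Im z$. Since $\Im\Phi_0$ tends to $0$ at all other points of $\R\cup\{\infty\}$, the solutions stay in a compact subset of $\C^+$. By the argument principle their number does not depend on $t$, and for $t=0$ it is two. Thus $\Phi:D\to\C^-$ is proper of degree two.

The function
\[
\frac{\Im\Phi(w)}{\Im w}=c\int\frac{q^2\,d\nu(q)}{|1-qw|^2}-\frac{\alpha}{|1-w|^2}-\frac{1-\alpha}{|w|^2}
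\]
is negative near $[0,1]$, because \eqref{cond} fails. So one component of $D$ contains the upper half of a neighbourhood of $[-\varepsilon,1+\varepsilon]$, for some $\varepsilon>0$. For large $y$ this component contains two solutions of $\Phi=-iy$, one near each pole. Every component is mapped onto $\C^-$, so there is no other component. By the maximum principle for $\Im\Phi$, the domain $D$ is simply connected.

Let $u:D\to\C^+$ be a Riemann map. By reflection it extends conformally to the union $\Omega$ of $D$, its mirror image and $(-\varepsilon,1+\varepsilon)$. Normalize it by $u(0)=0$ and $u(1)=\infty$. It maps $(0,1)$ onto $(0,\infty)$, so its image has the stated form. The map $\Phi\circ u^{-1}:\C^+\to\C^-$ is proper of degree two, hence a real rational function of degree two. Its poles are $0$ and $\infty$, so it equals $b+a_1/u-a_2u$ with $a_1,a_2>0$. Rescaling $u$ gives \eqref{jouk}, from which the claim about $\zeta$ follows.

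Finally, $w/(1-w)$, as a function of $u$, maps $\C\setminus(-\infty,0]$ into itself and preserves $(0,\infty)$. The Schwarz--Pick lemma gives $u'/u\ge1/(w(1-w))$ on $(0,1)$. Since $|\Phi'|=a(u+1/u)\,u'/u$ there, \eqref{abound} follows.
\end{proof}

\subsection{Linear spectral statistics of $\bH_n$}
In this subsection we assume that \eqref{cond} fails. Take two nested loops around $\mathcal J$ in the left half-plane. Their preimages under $u$ are Jordan curves $\cC,\cC'$ that surround $[0,1]$ and have interiors in $\Omega$. We orient them positively and let $\cC'$ be the inner one. We choose the loops so close to $\mathcal J$ that $|\Im\Phi|\le a$ on both curves.

Call $f$ a \emph{test function} if it is holomorphic in the strip $|\Im z|<2a$, real on $\R$, and $f'$ grows at most polynomially on $\R$.

\begin{lemma}\label{clt}
For test functions $f,g$, the centered vector $(T,\tr f(\bH_n),\tr g(\bH_n))$ converges in distribution, and with its second moments, to a Gaussian vector. We have $\Var_kT\to\frac2\beta\alpha\psi''(1)$ and
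\begin{align}
\Cov_k\big(\tr f(\bH_n),\tr g(\bH_n)\big)&\to\frac2\beta\oint_{\cC}\oint_{\cC'}\frac{f(\Phi(w))\,g(\Phi(z))}{(w-z)^2}\,\frac{dz}{2\pi i}\frac{dw}{2\pi i},\label{c1}\\
\Cov_k\big(\tr f(\bH_n),T\big)&\to\frac2\beta\oint_{\cC}f(\Phi(w))\,\frac{\alpha}{(w-1)^2}\,\frac{dw}{2\pi i},\label{c2}\\
\E_{k+1}\tr f(\bH_n)-\E_k\tr f(\bH_n)&\to\oint_{\cC}f(\Phi(w))\Big(\frac1{w-1}-\frac1w\Big)\frac{dw}{2\pi i}.\label{c3}
\end{align}
\end{lemma}

\begin{proof}
Direct calculation gives $\Var_kT=\frac2\beta\frac kn\psi_n''(1)$. The rest takes three steps.

\emph{Step 1: the limits for polynomials when $\beta=2$.} We use the method of difference operators; compare \citet{BC}. Let $\Delta$ be the Vandermonde determinant, and let
\[
\mathcal D_sG(\theta)=\Delta(\theta)^{-1}\sum_{j=1}^n(\Delta G)(\theta+se_j).
\]
By Lemma \ref{hciz}, $\mathcal D_s\mathcal B(\theta,\bM)=(\tr e^{s\bM})\,\mathcal B(\theta,\bM)$. By \eqref{tilt} and unitary invariance, for a function $\varphi$ of the eigenvalues of $\bM$,
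\[
\E_0[\varphi\,\mathcal B(\theta,\bM)]=\E_\theta[\varphi]\prod_je^{n\psi_n(\theta_j)} .
\]
If $G$ is holomorphic and nonzero on and inside a contour surrounding the $\theta_j$, then for small $s\neq0$ the residue theorem gives
\begin{equation}\label{res}
\frac{\mathcal D_s\prod_jG(\theta_j)}{\prod_jG(\theta_j)}=\frac1s\oint\frac{G(w+s)}{G(w)}\prod_j\Big(1+\frac s{w-\theta_j}\Big)\frac{dw}{2\pi i}.
\end{equation}
These identities extend by continuity to coinciding $\theta_j$. Write $\mathcal E_s(w)$ for the integrand in \eqref{res} when $G=e^{n\psi_n}$. Then
\begin{equation}\label{mean}
\E_\theta\tr e^{s\bM}=\frac1s\oint_{\cC}\mathcal E_s(w)\frac{dw}{2\pi i}.
\end{equation}
Multiply \eqref{mean} by $\prod_je^{n\psi_n(\theta_j)}$ and apply $\mathcal D_t$. For each $w\in\cC$, use \eqref{res} on $\cC'$ with $G(z)=e^{n\psi_n(z)}(1+s/(w-z))$. The second factor of $G$ contributes
\[
\frac{(w-z+s-t)(w-z)}{(w-z-t)(w-z+s)}=1+\frac{st}{(w-z-t)(w-z+s)} .
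\]
Therefore
\begin{equation}\label{cov}
\Cov_\theta(\tr e^{s\bM},\tr e^{t\bM})=\oint_{\cC}\oint_{\cC'}\frac{\mathcal E_s(w)\mathcal E_t(z)}{(w-z-t)(w-z+s)}\frac{dz}{2\pi i}\frac{dw}{2\pi i}.
\end{equation}
Both sides of \eqref{mean} and \eqref{cov} extend holomorphically to $s,t$ in a disc about $0$ that does not depend on $n$.

Recall that $\bM=n\bH_n$, and replace $s,t$ by $s/n,t/n$. When $\theta$ has $k$ ones and $n-k$ zeros, $\mathcal E_{s/n}(w)\to e^{s\Phi(w)}$, uniformly on the contours and locally uniformly in $s\in\C$. Comparing Taylor coefficients in \eqref{cov} gives \eqref{c1} for polynomials. By \eqref{tilt}, the covariance with $T$ is obtained by applying $n^{-1}\sum_{j\le k}\partial_{\theta_j}$ to \eqref{mean}. This multiplies $\mathcal E_{s/n}$ by
\[
\frac sn\cdot\frac{k/n}{(w-1)(w-1+s/n)},
\]
which gives \eqref{c2}. Moving one $\theta_j$ from $0$ to $1$ multiplies $\mathcal E_{s/n}$ by $1+\frac sn(\frac1{w-1}-\frac1w)+O(s^2/n^2)$, which gives \eqref{c3}.

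\emph{Step 2: normality, and the case $\beta=1$.} We use the usual genus expansion. Represent $\tr\bH_n^m$ by a $2m$-gon whose vertices carry row and column indices alternately. Represent $T$ by a $2$-gon whose column index is at most $k$. By Wick's formula, a joint cumulant of $r$ such variables is a sum over connected gluings of the sides in pairs, with row vertices matched to row vertices. For $\beta=1$ all these gluings occur. For $\beta=2$ only those compatible with the orientations of the polygons occur.

Each vertex of the glued surface carries one free index, and each edge carries a factor $1/n$ and a bounded weight. A surface of Euler characteristic $\mathsf e\le2$ therefore contributes $n^{\mathsf e-r}W_n(k/n)$. Here $W_n$ is a polynomial of bounded degree with bounded coefficients, and it does not depend on $\beta$.

It follows that cumulants of order $r\ge3$ tend to zero. For $r=2$ only spheres matter. Reflecting the second polygon is a weight-preserving bijection between the compatible and the incompatible spherical gluings, so the real limit is twice the complex one. For $r=1$, replacing $k$ by $k+1$ changes a contribution by $O(n^{\mathsf e-2})$. Again only spheres matter, and all spherical gluings of one polygon are compatible. This proves the lemma for polynomials.

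\emph{Step 3: general test functions.} By Runge's theorem, $f$ is a locally uniform limit in the strip of real polynomials. The contour integrals converge along this approximation. By Lemma \ref{gauss}(ii), $\|\bY_n\|^2/n$ has bounded moments, and there is $B$ such that $\|\bH_n\|\le B$ outside an event of exponentially small probability. Let $\varphi$ be the difference between $f$ and a polynomial, with $|\varphi'|\le\varepsilon$ on $[-B,B]$. Lemma \ref{gauss}(i) gives
\[
\Var_k\tr\varphi(\bH_n)\le Cn^{-2}\,\E_k\big[\|\bY_n\|^2\tr\varphi'(\bH_n)^2\big]\le C\varepsilon^2+o(1).
\]
Changing one column of $\bY_n$ changes $\bH_n$ by a matrix of rank at most two. By Lemma \ref{gauss}(iii), $|\E_{k+1}\tr\varphi(\bH_n)-\E_k\tr\varphi(\bH_n)|\le4B\varepsilon+o(1)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

We apply this to the test functions $f_1$ and $f_2=ae^{f_1}$.

\begin{lemma}\label{two}
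We have $\cI>0$ and
\begin{gather}
\E_{k+1}\tr f_1(\bH_n)-\E_k\tr f_1(\bH_n)\to\cI,\qquad \Var_k\tr f_1(\bH_n)\to\frac2\beta\,\cI,\label{score}\\
\Var_k\big(T-\tr f_2(\bH_n)\big)\to\frac2\beta\big(\alpha(1-\alpha)-a^2\big).\label{regr}
\end{gather}
\end{lemma}

\begin{proof}
On the contours $\Re u<0$, and \eqref{jouk} reads $\Phi=b+2a\sinh\log(-u)$. Hence $f_1(\Phi)=\log(-u)$ and $f_2(\Phi)=-au$ there. Comparing the poles in \eqref{Phi} and \eqref{jouk}, we find
\[
u\sim\frac{aw}{1-\alpha}\quad(w\to0),\qquad u\sim\frac{\alpha}{a(1-w)}\quad(w\to1).
\]
So the functions $\ell_1=\log((1-w)u/w)$ and $\ell_2=-au-\alpha/(w-1)$ are holomorphic in $\Omega$. On the contours,
\[
f_1(\Phi)=\log\frac w{w-1}+\ell_1,\qquad f_2(\Phi)=\frac\alpha{w-1}+\ell_2 .
\]
In each sum the first term is holomorphic off $[0,1]$ and vanishes at infinity. The inner integral in \eqref{c1} is minus its derivative. This is $\frac1{w-1}-\frac1w$ for $g=f_1$, and $\alpha/(w-1)^2$ for $g=f_2$.

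For $f=g=f_1$, the integrals in \eqref{c1} and \eqref{c3} therefore both equal
\[
\ell_1(1)-\ell_1(0)=\log\frac\alpha a-\log\frac a{1-\alpha}=\cI .
\]
This proves \eqref{score}. The limiting covariance of $\tr\bH_n$ and $\tr f_1(\bH_n)$ is $\frac2\beta(\psi'(1)-\psi'(0))>0$, so $\cI>0$.

For $f=g=f_2$, the integrals in \eqref{c1} and \eqref{c2} both equal $\alpha\ell_2'(1)$. The variance in \eqref{regr} thus tends to $\frac2\beta\alpha(\psi''(1)-\ell_2'(1))$. By \eqref{jouk}, $\ell_2=\psi'+(1-\alpha)/w-b-a/u$. Hence $\ell_2'(1)=\psi''(1)-(1-\alpha)+a^2/\alpha$, and \eqref{regr} follows.
\end{proof}

\subsection{The proof of Theorems \ref{th1} and \ref{th3}}

\subsubsection{Lower bounds on the overlap}
By Lemma \ref{key} and \eqref{dict}, the sequence $L_0,\dots,L_n$ is log-concave. In particular $L_k\ge\min(L_{k-1},L_{k+1})$. With the Cauchy--Schwarz inequality, this gives
\[
\ov(P_k,P_{k\pm1})\ge\ov(P_{k-1},P_{k+1})\ge\frac12\Big(\int\sqrt{L_{k-1}L_{k+1}}\,dP_0\Big)^2=\frac12\big(\E_k\sqrt{R_k}\big)^2 .
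\]
Lemma \ref{key} also gives $\sqrt{R_k}\ge e^{-1/4}(1-v_k)_+$. Since $e^{-1/2}>1/2$,
\begin{equation}\label{over}
\ov(P_k,P_{k\pm1})\ge\tfrac14\,(1-\E_kv_k)_+^2 .
\end{equation}
For every function $G$ of $\bs_n$ we have $\E_k\Var_k(T\mid\bs_n)\le\Var_k(T-G)$. Take $G=\tr f_2(\bH_n)$. By \eqref{dict} and \eqref{regr},
\[
\limsup_n\E_kv_k\le1-\frac{a^2}{\alpha(1-\alpha)}=1-e^{-\cI}.
\]
Together with Lemmas \ref{conf} and \ref{two}, this proves Theorem \ref{th1}(ii).

The inequality \eqref{over} uses only (a). Let $X_i$ and $X_i'$ be the sums of $|(\bY_n)_{ij}|^2$ over $j\le k$ and $j>k$. These $2p$ variables are independent, with variances $\frac2\beta kd_i^2$ and $\frac2\beta(n-k)$. We have $nT=\sum_iq_iX_i$ and $n(\bs_n)_{ii}=X_i+X_i'$. Linear regression of $X_i$ on $X_i+X_i'$ gives
\[
n^2\,\E_k\Var_k(T\mid\bs_n)\le\frac2\beta\sum_{i=1}^p\frac{q_i^2d_i^2\,k(n-k)}{kd_i^2+n-k}.
\]
As $q_id_i=d_i-1$, the first inequality of Theorem \ref{th3} follows from \eqref{dict} and \eqref{over}. The second follows from $(d_i-1)^2\le d_i^2+1$.

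\subsubsection{Exact recovery}
Suppose that \eqref{cond} holds. Then $-\Phi_0'/\psi''$ attains its minimum $t_*\in(0,1]$ over $(0,1)$ at some point $w_*$. Fix $0<t<t_*$. Order the $q_i$ increasingly and keep only the rows with indices $\lceil i/t\rceil$, $1\le i\le\lfloor tp\rfloor$. The resulting principal submatrix of $\bs_n$ follows the TPM with parameters $(tc,\nu,\alpha)$.

Since $\Phi_t'<0$ on $(0,1)$, Lemmas \ref{conf} and \ref{two} apply to this submatrix, with constants $a_t$ and $\cI_t$. Test $k$ against $k+1$ by comparing its statistic $\tr f_1$ with the midpoint of the two means. By \eqref{score} and Chebyshev's inequality,
\[
\limsup_n\ov(P_k,P_{k+1})\le16/\cI_t .
\]
By \eqref{abound}, $8a_t\le(t_*-t)\psi''(w_*)$, so $\cI_t\to\infty$ as $t\uparrow t_*$. Hence $\ov(P_k,P_{k+1})\to0$, and likewise $\ov(P_{k-1},P_k)\to0$. By log-concavity, $\hat k=k$ whenever $L_k$ exceeds both of its neighbours. Thus
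\begin{align*}
P_k(\hat k\ne k)&\le P_k(L_{k+1}\ge L_k)+P_k(L_{k-1}\ge L_k)\\
&\le\ov(P_k,P_{k+1})+\ov(P_k,P_{k-1})\to0 .
\end{align*}
This proves Theorem \ref{th1}(i).

\subsection{The proof of Theorem \ref{th2}}
Now $\beta=2$. The preceding results apply with $k+h$ in place of $k$, for any fixed $h$. By Lemmas \ref{clt} and \ref{two},
\begin{equation}\label{shift}
\Lambda_n\xrightarrow{d}N(h\cI,\cI)\qquad\text{under }P_{k+h}.
\end{equation}

\subsubsection{A lower bound on $R_k$ in probability}
Put $V=\alpha(1-\alpha)-a^2$ and
\[
\Xi=\tr f_2(\bH_n)-\E_k\tr f_2(\bH_n),\qquad W=T-\E_kT-\Xi .
\]
By Lemmas \ref{clt} and \ref{two}, $W\xrightarrow{d}N(0,V)$, and both $\Xi$ and $\E_k(W\mid\bs_n)$ are bounded in $L^2$. For each fixed $\sigma>0$, \eqref{tilt} gives
\[
\log\E_ke^{\sigma(T-\E_kT)}=nk\Big[\psi_n\Big(1+\frac\sigma n\Big)-\psi_n(1)-\frac\sigma n\psi_n'(1)\Big]=O(1).
\]
Hence, for fixed $B$, the variables $e^{\sigma W}1_{\{|\Xi|\le B\}}$ are bounded in $L^2$. By uniform integrability,
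\begin{equation}\label{tail}
\limsup_n\E_k\big[e^{\sigma W}1_{\{|\Xi|\le B\}}\big]\le e^{\sigma^2V/2}.
\end{equation}
By Lemma \ref{mono}, $(\log Z_k)''(s)\ge s^{-2}(\log Z_k)''(1)$ for $s\ge1$. So \eqref{lik} and Taylor's formula yield
\[
\log\E_k(e^{\sigma W}\mid\bs_n)\ge\sigma\,\E_k(W\mid\bs_n)+\frac{\sigma^2\Var_k(T\mid\bs_n)}{2(1+\sigma/n)^2}.
\]
Since $\Xi$ is a function of $\bs_n$, we deduce from \eqref{tail} that for $\varepsilon>0$,
\[
\limsup_nP_k\Big(\Var_k(T\mid\bs_n)>V+\varepsilon,\ |\Xi|\le B,\ |\E_k(W\mid\bs_n)|\le B\Big)\le e^{\sigma B-\varepsilon\sigma^2/2}.
\]
Let $\sigma\to\infty$ and then $B\to\infty$. We get $\Var_k(T\mid\bs_n)\le V+o_P(1)$. By \eqref{dict} and Lemma \ref{key},
\begin{equation}\label{Rlow}
R_k\ge e^{-\cI}-o_P(1).
\end{equation}

\subsubsection{Convergence of the likelihood ratio}
Put $U_\pm=(L_{k\pm1}/L_k)\,e^{\mp\Lambda_n+\cI/2}$. Let $\eta\ge0$ be continuous with compact support. By \eqref{shift},
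\[
\E_k[\eta(\Lambda_n)U_\pm]=\E_{k\pm1}\big[\eta(\Lambda_n)e^{\mp\Lambda_n+\cI/2}\big]\to\E\,\eta\big(N(0,\cI)\big).
\]
Therefore $\E_k[\eta(\Lambda_n)(U_++U_--2)]\to0$. Now
\[
U_++U_--2=\big(\sqrt{U_+}-\sqrt{U_-}\big)^2+2\big(\sqrt{U_+U_-}-1\big),
\]
and $U_+U_-=e^{\cI}R_k$. The negative part of the last term is bounded, and it tends to zero in probability by \eqref{Rlow}. So both terms on the right, multiplied by $\eta(\Lambda_n)$, tend to zero in $L^1$. Since $\Lambda_n$ is tight, $U_\pm\to1$ in probability. This is \eqref{lan} for $h=\pm1$.

By Le Cam's first lemma, $P_k$ and $P_{k\pm1}$ are mutually contiguous. The same holds with $k+j$ in place of $k$, where by \eqref{score} the centered statistic is $\Lambda_n-j\cI+o(1)$. Hence $\log(L_{k+j+1}/L_{k+j})=\Lambda_n-j\cI-\cI/2+o_P(1)$ under $P_k$. Summing over $j$ gives \eqref{lan}.

\subsubsection{Completion of the proof}
By log-concavity, $\hat k=k+h$ whenever $L_{k+h}$ exceeds both of its neighbours. By \eqref{lan}, the probability of this event tends to $\mathrm P(|N(0,1/\cI)-h|<1/2)$. These limits sum to one over $h$, which identifies the limit law of $\hat k-k$.

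By \eqref{lan} again, $1-\ov(P_k,P_{k+1})=\E_k(1-L_{k+1}/L_k)_+\to\pi_*$, and the same holds for $k+h$. For any estimator $\tilde k$,
\begin{align*}
\sum_{h=0}^mP_{k+h}(\tilde k=k+h)&\le\int\max_{0\le h\le m}L_{k+h}\,dP_0\\
&\le1+\sum_{h=0}^{m-1}\int(L_{k+h+1}-L_{k+h})_+\,dP_0\to1+m\pi_* .
\end{align*}
Dividing by $m+1$ finishes the proof of Theorem \ref{th2}.

\section{Lemmas}

\begin{lemma}[Principal angles; see Chapter 3 of \citet{Forrester}]\label{angles}
Consider the projections onto independent uniform subspaces of $\R^n$ or $\C^n$ of dimensions $l\le l'$, with $l+l'\le n$. Almost surely the space is an orthogonal sum of $l$ planes on which both projections have rank one, a subspace of dimension $l'-l$ on which they are $0$ and the identity, and their common kernel. The squared cosines $x_1>\dots>x_l$ of the angles in these planes have density proportional to
\begin{equation}\label{jacobi}
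\prod_ix_i^{\frac\beta2(l'-l+1)-1}(1-x_i)^{\frac\beta2(n-l-l'+1)-1}\prod_{i<j}(x_i-x_j)^\beta .
\end{equation}
They are distributed as the eigenvalues of $(\ba+\bb)^{-1}\ba$, where $\ba,\bb$ are independent standard $l\times l$ Wishart matrices with $l'$ and $n-l'$ degrees of freedom.
\end{lemma}

\begin{lemma}[\citet{KR}]\label{fkg}
Suppose that a probability density on $\R^l$ satisfies $\varrho(x\vee y)\varrho(x\wedge y)\ge\varrho(x)\varrho(y)$. Then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance. This applies to \eqref{jacobi}, which is a product of functions of one variable and of the totally positive kernels $(x_i-x_j)_+^\beta$ of order two.
\end{lemma}

\begin{lemma}[\citet{HC}; \citet{IZ}]\label{hciz}
Let $\bM$ be Hermitian with eigenvalues $\mu_j$, and let $\bU$ be Haar unitary. For a constant $c_n$ depending only on $n$,
\[
\mathcal B(\theta,\bM):=\E\exp\tr\big[\diag(\theta)\bU^*\bM\bU\big]=c_n\frac{\det(e^{\theta_i\mu_j})}{\Delta(\theta)\Delta(\mu)},
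\]
where the right side is extended by continuity.
\end{lemma}

\begin{lemma}[See \citet{DS} and Theorem A.43 of \citet{BS10}]\label{gauss}
Let $\mathbf X$ be a $p\times n$ matrix of independent standard real or complex Gaussian variables.
\begin{itemize}
\item[(i)] $\Var G(\mathbf X)\le\E\|\nabla G(\mathbf X)\|^2$ for smooth real $G$ of polynomial growth.
\item[(ii)] $\mathrm P\big(\|\mathbf X\|>2(\sqrt p+\sqrt n+t)\big)\le2e^{-t^2/2}$ for $t>0$.
\item[(iii)] If Hermitian matrices $\ba,\bb$ have spectra in $[-B,B]$ and $\varphi$ is $C^1$, then $|\tr\varphi(\ba)-\tr\varphi(\bb)|\le\operatorname{rank}(\ba-\bb)\int_{-B}^B|\varphi'|$.
\end{itemize}
\end{lemma}

\end{document}
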